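# Variational inequalities and generalized equilibrium problems without viscosity: the weights giving strong convergence can form any $G_\delta$ set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the viscosity term from the Qin–Cho–Kang algorithm for two variational inequalities, a generalized equilibrium problem and countably many fixed point problems with a common solution. We ask for which parameters the resulting process converges strongly from every starting point. For constant step sizes in the usual range, the answer depends only on the ratios between the three step sizes and the partial products of the weights of the $W$-mapping. In a separable Hilbert space the favourable ratios form a $G_\delta$ set, and every $G_\delta$ set occurs for suitable operators. Square-summable variations of the step sizes do not change the answer, and the exponent $2$ cannot be increased, even for linear operators.

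**Mathematical subject classification:** 47H05, 47H09, 47J25, 54H05.

**Key words:** variational inequality, generalized equilibrium problem, $W$-mapping, strong convergence, $G_\delta$ set.

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone operator $N_C$. We write $\operatorname{Fix}S$ for the fixed point set of $S$ and use the following terms.

1. $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz.
2. $A:C\to H$ is *$\delta$-inverse-strongly monotone*, where $\delta>0$, if $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ for all $x,y\in C$.
3. $S$ is *averaged* if $I-S$ has this property for some $\delta>1/2$, and *firmly nonexpansive* if one can take $\delta=1$.
4. A set-valued operator $M$ is *monotone* if $\langle v-v',x-x'\rangle\ge0$ whenever $v\in Mx$ and $v'\in Mx'$. Its resolvents are $J_{\tau M}=(I+\tau M)^{-1}$, $\tau>0$.

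For $A:C\to H$ and $F:C\times C\to\mathbb R$, put
$$EP(F,A)=\{x\in C:F(x,y)+\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad VI(C,A)=EP(0,A).$$
Bifunctions are assumed to satisfy, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

By *data* we mean such a bifunction, $\delta_j$-inverse-strongly monotone mappings $A_j:C\to H$ ($j=1,2,3$) and nonexpansive mappings $S_k:C\to C$ ($k\ge1$) such that
$$\Omega:=VI(C,A_1)\cap VI(C,A_2)\cap EP(F,A_3)\cap\bigcap_k\operatorname{Fix}S_k\ne\emptyset .$$
Given numbers $0<\gamma_k\le l<1$, the $W$-mappings of Shimoji and Takahashi [16] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kS_kU_{n,k+1}+(1-\gamma_k)I,\qquad W_n=U_{n,1}.$$
We keep this assumption on $\{\gamma_k\}$ throughout, and put $\Gamma_0=1$ and $\Gamma_k=\gamma_1\cdots\gamma_k$.

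Chang, Lee and Chan [7] combined $W_n$ with an equilibrium step and two identical projection steps. Qin, Cho and Kang [15] gave each of these three steps its own operator and its own step size:
$$\begin{cases}
F(u_n,y)+\langle A_3x_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
z_n=P_C(u_n-\lambda_nA_2u_n),\\
y_n=P_C(z_n-\eta_nA_1z_n).
\end{cases}\tag{1.1}$$

**Theorem QCK** ([15]). *Let $f:C\to C$ be a contraction, $x_1\in C$ and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)W_ny_n,$$
*with all three coefficients in $(0,1)$. Suppose that $\eta_n,\lambda_n,r_n$ stay in compact subintervals of $(0,2\delta_1),(0,2\delta_2),(0,2\delta_3)$ and that their successive differences tend to $0$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$, then $\{x_n\}$ converges strongly to the fixed point of $P_\Omega f$.*

Sulaver [18] recently weakened the conditions on the $W$-weights for a related viscosity method. In these theorems the freedom to choose the step sizes and the $\gamma_k$ separately has no effect on the conclusion. We study what it does when the viscosity term is absent, that is, for the process
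$$x_1\in C,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)W_ny_n,\qquad y_n\text{ given by (1.1)}.\tag{1.2}$$

**Question.** For fixed data, consider the set of parameters for which (1.2) converges strongly from every starting point. Which sets arise in this way?

Iterations without a viscosity term need not converge strongly. Examples were given by Genel and Lindenstrauss [9] for averaged mappings, by Baillon [2] for gradient flows, by Güler [10] for the proximal point method and by Hundal [11] for alternating projections. See [4, 6] for other methods.

There are also results that transfer strong convergence from one process to another, through the almost-orbits of Passty [14] and Miyadera and Kobayasi [12]. The proximal method for one operator is asymptotically equivalent to its flow if the step sizes lie in $\ell^2\setminus\ell^1$ [17], and square summability is unnecessary for subdifferentials [10]. See [1] for a general theory and [8] for explicit steps. For several operators, Baillon, Combettes and Cominetti [3] relate an under-relaxed cyclic product to the flow of the average as the relaxation tends to zero. These results do not compare differently assembled iterations of several general operators at fixed step sizes. To our knowledge, no description of the possible parameter sets has been published.

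In this paper we answer the question for constant step sizes $\eta,\lambda,r$ and their square-summable perturbations.

- Only the ratios $\eta:\lambda:r:\Gamma_1:\Gamma_2:\cdots$ matter. If $H$ is separable, the favourable ratios form a $G_\delta$ set (Theorem 2.1).
- There is no further restriction: every $G_\delta$ set occurs (Theorem 2.2).
- Square summability cannot be replaced by summability of all higher powers (Theorem 2.3).

For example, in a separable space strong convergence can hold exactly when $\eta/\lambda$ is irrational, but never exactly when it is rational.

We now prepare the tools. The first is a known existence result.

**Lemma 1.1** ([5]). *If $F$ satisfies* (A1)–(A4), *then for all $r>0$ and $x\in H$ there is $u\in C$ with $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

Put $B_1=B_2=N_C$ and
$$B_3u=\{v\in H:F(u,y)\ge\langle v,y-u\rangle\ \ \forall y\in C\},\qquad u\in C.$$
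The operator $B_3$ is monotone by (A2), and its resolvents are defined on $H$ by Lemma 1.1. Each line of (1.1) applies a mapping $J_{\tau B_j}(I-\tau A_j)$, whose fixed points are the solutions of the corresponding problem.

Our comparison argument follows the almost-orbit idea. As in Hilbert space error estimates for evolution equations [13], evaluating an operator at a wrong point will cost only the square of the error.

**Definition 1.2.** Fix $p\in H$ and a finite or countable family $\{M_i\}_{i\in\mathcal I}$ of monotone operators with $0\in M_ip$. A *weight* is a nonnegative $w\in\ell^1(\mathcal I)$, and $|w|=\sum w_i$. A *sample of weight $w$* is a positive measure $\mu$ on countably many triples $(i,\xi,v)$ with $v\in M_i\xi$, whose part with first entry $i$ has mass $w_i$, and for which
$$\mathcal E_x(\mu)=\int(\|\xi-x\|^2+\|v\|^2)\,d\mu<\infty\qquad(x\in H).$$
Write $\bar\mu=\int v\,d\mu$. A mapping $T:D\to H$, where $D\subset H$, is a *$K$-step of weight $w$* if:

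- (S1) for each $x\in D$ there is a sample $\mu$ of weight $w$ with $x-Tx=\bar\mu$ and
$$\mathcal E_x(\mu)\le K(\|x-p\|^2-\|Tx-p\|^2);$$
- (S2) for every sample $\mu$ of weight $w$, all $y\in D$ and all $x\in H$,
$$\|Ty-x+\bar\mu\|^2\le\|y-x\|^2+K\mathcal E_x(\mu).$$

To *rescale* $\mu$ to the weight $w'$ is to multiply its $i$-th part by $w_i'/w_i$, with $0/0=0$. We shall often use
$$\|\bar\mu\|^2\le|w|\int\|v\|^2d\mu,\qquad \mathcal E_{x'}(\mu)\le2\mathcal E_x(\mu)+2|w|\|x-x'\|^2.\tag{1.3}$$

**Lemma 1.3.** *Let $\mathbf 1_i$ be the $i$-th unit weight.*

1. *If $M_i$ is $\delta$-inverse-strongly monotone and $0<\tau<2\delta$, then $I-\tau M_i$ is a $(2\delta-\tau)^{-1}$-step of weight $\tau\mathbf 1_i$.*
2. *$J_{\tau M_i}$ is a $(\tau+\tau^{-1})$-step of weight $\tau\mathbf 1_i$. The identity is a step of weight $0$.*
3. *A finite or countable convex combination $\sum\theta_aT_a$ of $K$-steps of weights $w^a$, with $\sup|w^a|<\infty$, is a $K$-step of weight $\sum\theta_aw^a$.*
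4. *A composition $T_m\cdots T_1$ of $K$-steps of weights $w^a$ is a $2(1+|w|^2)K$-step of weight $w=\sum w^a$.*

**Proof.** In (1), give mass $\tau$ to $(i,x,M_ix)$. In (2), give mass $\tau$ to $(i,Tx,(x-Tx)/\tau)$. Then (S1) holds, because $\|x-p\|^2-\|Tx-p\|^2$ is at least $\tau(2\delta-\tau)\|M_ix\|^2$ in the first case and at least $\|x-Tx\|^2$ in the second.

By convexity it suffices to check (S2) for a sample carried by one triple $(i,\xi,v)$. If $\langle g,d+e\rangle\ge c\|g\|^2$ with $c>1/2$, then
$$\|d-g\|^2\le\|d\|^2-(2c-1)\|g\|^2+2\|g\|\|e\|\le\|d\|^2+\frac{\|e\|^2}{2c-1}.$$
Apply this with $d=y-x$ and $g=y-Ty-\tau v$. In (1) take $e=x-\xi$ and $c=\delta/\tau$. In (2) take $e=x-\xi-\tau v$ and $c=1$. The assertion about the identity is clear.

In (3), take $\mu=\sum\theta_a\mu_a$ for (S1). For (S2), rescale the given sample to each $w^a$ with $\theta_a>0$, which gives the same decomposition. Both inequalities follow from the convexity of $\|\cdot\|^2$.

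For (4), let $\mu=\sum\mu_a$ with $\mu_a$ of weight $w^a$, and put $x_1=x$, $x_{a+1}=x_a-\bar\mu_a$. By (1.3), each of $\mathcal E_x(\mu)$ and $\sum_a\mathcal E_{x_a}(\mu_a)$ is at most $2(1+|w|^2)$ times the other. To obtain (S1), choose the $\mu_a$ successively by (S1) and add the inequalities. To obtain (S2), define $\mu_a$ by rescaling $\mu$ and apply (S2) successively. □

**Lemma 1.4.** *If $M_k=I-S_k$ for all $k$, then $W_n$ is a $K$-step of weight $(\Gamma_1,\dots,\Gamma_n,0,\dots)$, where $K$ depends only on $l$.*

**Proof.** First we prove (S1). Put $u_k=U_{n,k}x$, $f_k=x-S_ku_{k+1}$ and $f_{n+1}=0$. Then $x-u_k=\gamma_kf_k$ and
$$v_k:=M_ku_{k+1}=f_k-\gamma_{k+1}f_{k+1}.$$
Give mass $\Gamma_k$ to $(k,u_{k+1},v_k)$ for $k\le n$. This sample satisfies $\bar\mu=\Gamma_1f_1=x-W_nx$ and $\mathcal E_x(\mu)\le5\sum\Gamma_k\|f_k\|^2$. Moreover,
$$\|u_k-p\|^2-\|x-p\|^2\le\gamma_k(\|u_{k+1}-p\|^2-\|x-p\|^2)-\gamma_k(1-\gamma_k)\|f_k\|^2.$$
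Multiplying by $\Gamma_{k-1}$ and summing, as in [18, Theorem 3.1], gives
$$(1-l)\sum_k\Gamma_k\|f_k\|^2\le\|x-p\|^2-\|W_nx-p\|^2.$$

Next we prove (S2). Write $\mu=\sum_{k\le n}\Gamma_k\pi_k$, where $\pi_k$ is a probability measure on the graph of $M_k$. Define
$$b_{n+1}=0,\qquad b_k=\gamma_k(b_{k+1}+\bar\pi_k),\qquad d=y-x,\qquad d_k=U_{n,k}y-x+b_k .$$
Thus $d_{n+1}=d$ and $d_1=W_ny-x+\bar\mu$. For $(\xi,v)$ in the graph of $M_k$, put
$$g=S_kU_{n,k+1}y-x+b_{k+1}+v,\qquad e=x-b_{k+1}-\xi .$$
Then $d_k=\int((1-\gamma_k)d+\gamma_kg)\,d\pi_k$. Since $S_k\xi=\xi-v$ and $S_k$ is nonexpansive, $\|g+e\|\le\|d_{k+1}+e\|$. Hence
$$\begin{aligned}\|g\|^2&\le\|d_{k+1}\|^2+2\langle d_{k+1}-g,e\rangle\\
&\le\|d_{k+1}\|^2+\frac{1-l}2\big(\|d_{k+1}-d\|^2+\|g-d\|^2\big)+\frac4{1-l}\|e\|^2.\end{aligned}$$
Let $G_k=\int\|g-d\|^2d\pi_k$ and $G_{n+1}=0$. Jensen's inequality gives $\|d_{k+1}-d\|^2\le\gamma_{k+1}G_{k+1}$ and
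$$\|d_k\|^2\le(1-\gamma_k)\|d\|^2+\gamma_k\int\|g\|^2d\pi_k-\gamma_k(1-l)G_k.$$
Consequently,
$$\|d_k\|^2-\|d\|^2\le\gamma_k\Big[\|d_{k+1}\|^2-\|d\|^2+\frac{1-l}2(\gamma_{k+1}G_{k+1}-G_k)+\frac4{1-l}\int\|e\|^2d\pi_k\Big].$$
Multiply by $\Gamma_{k-1}$ and sum. The terms containing $G_k$ telescope to a nonpositive number, so
$$\|d_1\|^2\le\|d\|^2+\frac8{1-l}\Big(\mathcal E_x(\mu)+\sum_k\Gamma_k\|b_{k+1}\|^2\Big).$$
Finally,
$$\sqrt{\Gamma_{k-1}}\|b_k\|\le\sqrt l\,\big(\sqrt{\Gamma_k}\|b_{k+1}\|+\sqrt{\Gamma_k}\|\bar\pi_k\|\big).$$
By Minkowski's inequality, $\sum\Gamma_k\|b_{k+1}\|^2\le l(1-\sqrt l)^{-2}\mathcal E_x(\mu)$. This proves (S2). □

A *chain* for a sequence of weights $\{w^n\}$ consists of points $x_n\in C$ and samples $\mu_n$ of weight $w^n$. Put $\mathcal E_n=\mathcal E_{x_n}(\mu_n)$ and $\rho_n=\|x_{n+1}-x_n+\bar\mu_n\|$. The *cost* and the *oscillation* of the chain are, respectively,
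$$\Big(\sum_n\mathcal E_n\Big)^{1/2}+\sum_n\rho_n\qquad\text{and}\qquad\limsup_{m,n\to\infty}\|x_m-x_n\|.$$
An *orbit* of $\{T_n\}$ is a sequence with $x_1\in C$ and $x_{n+1}=T_nx_n$.

**Lemma 1.5.** *Let $T_n:C\to C$ be $K$-steps of weights $w^n$, with $K\ge1$.*

1. *Every orbit $\{x_n\}$ carries a chain for $\{w^n\}$ of cost at most $K^{1/2}(\|x_1-p\|^2-\lim\|x_n-p\|^2)^{1/2}$.*
2. *For every chain for $\{w^n\}$ of cost $c$, the orbit with $y_1=x_1$ satisfies $\sup_n\|y_n-x_n\|\le K^{1/2}c$.*
3. *Let $t_n,t_n'\in(0,L]$ and $\sum t_n=\sum t_n'=\infty$. A chain of finite cost for $\{t_nw\}$ yields a chain for $\{t_n'w\}$ with the same oscillation, and the same limit if there is one. The cost grows by at most a factor depending only on $L$ and $|w|$.*

**Proof.** Part (1) follows by summing (S1). For (2), property (S2) gives
$$\|y_{n+1}-x_{n+1}\|\le(\|y_n-x_n\|^2+K\mathcal E_n)^{1/2}+\rho_n.$$
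By induction, $\|y_n-x_n\|\le(K\sum_{k<n}\mathcal E_k)^{1/2}+\sum_{k<n}\rho_k$.

For (3), divide $[0,\infty)$ into consecutive intervals $I_n$ of lengths $t_n$, and also into consecutive intervals $I_m'$ of lengths $t_m'$. Let $X$ be the piecewise linear curve that runs from $x_n$ to $x_{n+1}$ over $I_n$. Let $x_m'$ be its value at the left end of $I_m'$, and put
$$a_{mn}=|I_m'\cap I_n|/t_n,\qquad\mu_m'=\sum_na_{mn}\mu_n.$$
Since $\sum_na_{mn}t_n=t_m'$, this is a chain for $\{t_m'w\}$. Since $\sum_ma_{mn}=1$, it satisfies $\sum\rho_m'\le\sum\rho_n$. The lengths $\ell_n$ and $\ell_m'$ of $X$ over $I_n$ and $I_m'$ obey
$$\ell_n\le(t_n|w|\mathcal E_n)^{1/2}+\rho_n,\qquad
\ell_m'\le\Big(t_m'|w|\sum_na_{mn}\mathcal E_n\Big)^{1/2}+\sum_na_{mn}\rho_n.$$
Thus both sequences have $\ell^2$-norm at most $(L|w|\sum\mathcal E_n)^{1/2}+\sum\rho_n$. When $a_{mn}>0$ we have $\|x_n-x_m'\|\le\ell_n+\ell_m'$. This proves the assertions about oscillation and limits. Together with (1.3), it also gives
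$$\sum_m\mathcal E_m'\le2\sum_n\mathcal E_n+4L|w|\Big(\sum_n\ell_n^2+\sum_m(\ell_m')^2\Big).\qquad\square$$

**Lemma 1.6.** *Let $V:C\to C$ be a continuous $K$-step of weight $w$, with all $w_i>0$, and let $T_n:C\to C$ be $K$-steps of weights $w^n$. Suppose there are $t_n\in(0,K]$ such that $\sum t_n=\infty$, $w^n\le Kt_nw$ and*
$$\sum_n\chi_n^2<\infty,\qquad\text{where }\ \chi_n^2=\sum_i\frac{(w_i^n-t_nw_i)^2}{t_nw_i}.$$
*Then all orbits of $\{T_n\}$ converge strongly if and only if all orbits of $V$ do. In that case their limits lie in $\operatorname{Fix}V$.*

**Proof.** We may assume $K\ge1$. Suppose first that all orbits of $\{T_n\}$ converge, and take an orbit of $V$. Its tails carry chains for the constant weight $w$ with arbitrarily small cost. Convert such a chain into one for $\{t_nw\}$ by Lemma 1.5(3), and then rescale its samples to $w^n$. Rescaling multiplies $\mathcal E_n$ by at most $K$. By the Cauchy–Schwarz inequality, it changes $\bar\mu_n$ by at most $\chi_n\mathcal E_n^{1/2}$.

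We obtain chains for $\{w^n\}$ of arbitrarily small cost, all with the oscillation of the given orbit. By Lemma 1.5(2) they lie arbitrarily close to convergent sequences. Hence that oscillation is zero.

Conversely, suppose that all orbits of $V$ converge. An orbit $\{x_n\}$ of $\{T_n\}$ is bounded by (S1) and carries a chain of finite cost. We change $\mu_n$ into a sample of weight $t_nw$, one index at a time. If $w_i^n\ge t_nw_i/2$, rescale the $i$-th part. Otherwise add the missing mass at $(i,p,0)$.

The total added mass is at most $4\chi_n^2$. So the new value of $\mathcal E_n$ is at most $2\mathcal E_n+4\chi_n^2\|x_n-p\|^2$, while $\bar\mu_n$ changes by at most $\chi_n(2\mathcal E_n)^{1/2}$. The cost therefore remains finite.

Lemma 1.5(3) now gives a chain of finite cost for the constant weight $w$. By Lemma 1.5(2), its tails lie arbitrarily close to orbits of $V$, and these converge to points of the closed set $\operatorname{Fix}V$. Hence $\{x_n\}$ converges to a point of $\operatorname{Fix}V$. □

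## 2 Main results

For a finite or countable set $\mathcal I$, let
$$\Sigma_{\mathcal I}=\Big\{s\in\ell^1(\mathcal I):s_i>0,\ \sum_is_i=1\Big\},\qquad\Sigma=\Sigma_{\mathbb N}.$$
On this set the $\ell^1$ and $\ell^2$ topologies agree, since coordinatewise convergence of probability vectors to a probability vector implies $\ell^1$ convergence.

Given data, put $\tau=\min\{\delta_1,\delta_2,\delta_3,1/2\}$ and
$$R_j=J_{\tau B_j}(I-\tau A_j)\quad(j=1,2,3),\qquad R_{k+3}=(1-\tau)I+\tau S_k\quad(k\ge1).$$
Let $V_s=\sum_is_iR_i$. The *convergence set* of the data is
$$\mathcal G=\{s\in\Sigma:\{V_s^nx\}\text{ converges strongly for every }x\in C\}.$$

**Theorem 2.1.** *Let data and numbers $0<\gamma_k\le l<1$ be given. Assume that*

- (C1) $\eta_n,\eta\in(0,2\delta_1)$, $\ \lambda_n,\lambda\in(0,2\delta_2)$, $\ r_n,r\in(0,2\delta_3)$;
- (C2) $\sum_n(|\eta_n-\eta|^2+|\lambda_n-\lambda|^2+|r_n-r|^2)<\infty$;
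- (C3) $\beta_n\in[0,1)$ *and* $\sum_n(1-\beta_n)=\infty$.

*Put*
$$\sigma=\eta+\lambda+r+\sum_{k\ge1}\Gamma_k,\qquad s=\sigma^{-1}(\eta,\lambda,r,\Gamma_1,\Gamma_2,\dots).$$
*Then the process* (1.2) *converges strongly for every $x_1\in C$ if and only if $s\in\mathcal G$, and in that case its limits lie in $\Omega$. If $H$ is separable, then $\mathcal G$ is a $G_\delta$ subset of $\Sigma$.*

**Proof.** Fix $p\in\Omega$. The $R_i$ are nonexpansive and have $\Omega$ as their common fixed point set. If $x=V_sx$, then
$$\|x-p\|^2=\sum_is_i\|R_ix-p\|^2-\sum_is_i\|R_ix-x\|^2,$$
which forces $R_ix=x$ for all $i$. Hence $\operatorname{Fix}V_s=\Omega$.

Apply Definition 1.2 to the family
$$A_1-A_1p,\ \ B_1+A_1p,\ \ A_2-A_2p,\ \ B_2+A_2p,\ \ A_3-A_3p,\ \ B_3+A_3p,\ \ I-S_1,\ \ I-S_2,\ \dots$$
Each of these operators has $p$ as a zero, and
$$J_{tB_j}(I-tA_j)=J_{t(B_j+A_jp)}\big(I-t(A_j-A_jp)\big).$$
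By Lemma 1.3, $V_s$ is a step of weight $w=\tau(s_1,s_1,s_2,s_2,s_3,s_3,s_4,s_5,\dots)$.

Write (1.2) as $x_{n+1}=T_nx_n$. By (C1) and (C2), the step sizes stay in compact subintervals of their ranges. Lemmas 1.3 and 1.4 therefore show that $T_n$ is a $K$-step, with $K$ independent of $n$, of weight
$$w^n=(1-\beta_n)(\eta_n,\eta_n,\lambda_n,\lambda_n,r_n,r_n,\Gamma_1,\dots,\Gamma_n,0,\dots).$$
Take $t_n=(1-\beta_n)\sigma/\tau$. The ratios $w_i^n/(t_nw_i)$ are bounded, and
$$\chi_n^2\le\frac{2(\eta_n-\eta)^2}\eta+\frac{2(\lambda_n-\lambda)^2}\lambda+\frac{2(r_n-r)^2}r+\sum_{k>n}\Gamma_k.$$
The right side is summable. After enlarging $K$, Lemma 1.6 gives the first assertion.

Finally, let $D$ be a countable dense subset of $C$. The distance from $V_s^nx$ to each point of $\Omega$ is nonincreasing in $n$. Hence this orbit converges strongly if and only if $\inf_n\operatorname{dist}(V_s^nx,\Omega)=0$. The infimum is a $1$-Lipschitz function of $x$, so
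$$\mathcal G=\bigcap_{x\in D}\bigcap_{m\ge1}\bigcup_{n\ge1}\{s\in\Sigma:\operatorname{dist}(V_s^nx,\Omega)<1/m\}.$$
The innermost sets are open, because $\|V_s^nx-V_{s'}^nx\|\le n\|s-s'\|_1\|x-p\|$. □

The next theorem is the converse. The construction drives an orbit along an infinite succession of quarter circles, an idea that goes back to [2, 11]. To each coordinate we attach a band of damped oscillators whose frequencies depend on $s$. As in resonant absorption in physics, a band absorbs the orbit when $s$ lies in a prescribed ball and has almost no effect when $s$ is far from that ball.

**Theorem 2.2.** *Let $\mathcal I$ be finite or countable with at least two elements, and let $\mathcal G_0$ be any $G_\delta$ subset of $\Sigma_{\mathcal I}$. There are a separable real Hilbert space $H$ and $1$-inverse-strongly monotone mappings $M_i:H\to H$, each with $0$ as its only zero, such that for $s\in\Sigma_{\mathcal I}$,*
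$$\text{all orbits of }\ I-\sum_is_iM_i\ \text{ converge strongly}\iff s\in\mathcal G_0.$$
*In particular, every $G_\delta$ subset of $\Sigma$ is the convergence set of some data in a separable Hilbert space.*

**Proof.** The last assertion follows from the first by taking $C=H$, $F=0$, $A_j=2M_j$, $\delta_j=1/2$ and $S_k=I-2M_{k+3}$. Then $V_s=I-\sum s_iM_i$.

*Step 1. Reduction to an open set.* Write $\mathcal G_0=\bigcap_mO_m$ with each $O_m$ open and nonempty. If $\mathcal G_0$ is empty, two disjoint open sets will do. Suppose the theorem holds for each $O_m$, and take the Hilbert direct sum of the spaces and operators. Along an orbit, the norm of each component is nonincreasing. By dominated convergence, the orbit converges exactly when all its components do. It is therefore enough to treat a nonempty open set $O$.

*Step 2. The operators.* For probability vectors, with zero entries allowed, put
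$$d(s,\sigma)=\|s-\sigma\|_2/12\le1/8.$$
By the Lindelöf property, $O$ is covered by countably many balls $\{s:d(s,\sigma)<\varrho\}$ such that $\sigma\in O$, $0<\varrho\le1/8$ and $d(s,\sigma)\ge2\varrho$ for all $s\in\Sigma_{\mathcal I}\setminus O$. List their centres and radii as $(\sigma_j,\varrho_j)_{j\ge1}$, repeating each ball infinitely often. Put
$$h_j=\tfrac14e^{-0.2j^6},\qquad\varepsilon_j=\tfrac14e^{-0.55j^6}.$$

Let $Z=\mathbb C\oplus\ell^2(\mathcal I;\mathbb C)$. For real $v\in\ell^2(\mathcal I)$, the operator $X(v)(z,u)=(\sum v_iu_i,\,zv)$ on $Z$ is self-adjoint and has norm $\|v\|_2$. On $E_j=L^2((-\varrho_j,\varrho_j);Z)$ define
$$(Y_j(s)\psi)(t)=\Big(X\Big(\frac{s-\sigma_j}{12}\Big)-t\Big)\psi(t),\qquad D_j(s)=h_j^2+\mathrm ih_jY_j(s),$$
and let $b_j\in E_j$ be the constant function $(\varrho_j/2)^{1/2}(1,0)$. Then $\|Y_j(s)\|\le1/4$ and $\|b_j\|\le1/8$.

Regard $E_j$ as a real Hilbert space by taking the real part of its inner product. Let
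$$H=\bigoplus_{j\ge1}(\mathbb Re_j\oplus E_j),\qquad\|e_j\|=1.$$
On the $j$-th block define
$$L_j(s)(ae_j+\psi)=\big(\varepsilon_j^2a+\varepsilon_j\langle b_j,\psi\rangle\big)e_j+D_j(s)\psi-\varepsilon_jab_j .$$
For $y=ae_j+\psi$ write $\alpha=\varepsilon_j|a|$ and $\beta=h_j\|\psi\|$. Since $\varepsilon_j\le h_j\le1/4$,
$$\langle L_j(s)y,y\rangle=\alpha^2+\beta^2,\qquad
\|L_j(s)y\|^2\le\Big(\frac{\alpha+\beta}4\Big)^2+\Big(\frac\alpha4+\frac\beta2\Big)^2\le\frac{\alpha^2+\beta^2}2.\tag{2.1}$$
So $L(s)=\bigoplus_jL_j(s)$ is $2$-inverse-strongly monotone.

Next let $N_j=(j+1)^3-j^3$, $\vartheta_j=\pi/(2N_j)$ and $q_1=e_1$. For $j^3<k\le(j+1)^3$ put $\theta_k=(k-j^3)\vartheta_j$ and
$$q_k=\cos\theta_k\,e_j+\sin\theta_k\,e_{j+1},\qquad\nu_k=\sin\theta_k\,e_j-\cos\theta_k\,e_{j+1}.$$
Then $q_{j^3}=e_j$, and
$$q_{k-1}=\cos\vartheta_j\,q_k+\sin\vartheta_j\,\nu_k,\qquad\langle\nu_{k'},q_k\rangle\le0\quad(2\le k'\le k).\tag{2.2}$$
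With $c_k=e^{-k^2}$ and $t_+=\max\{t,0\}$, define
$$\Phi y=\sum_{k\ge2}c_k\langle\nu_k,y\rangle_+\nu_k.$$
Each mapping $\langle\nu_k,\cdot\rangle_+\nu_k$ is $1$-inverse-strongly monotone, and $\sum c_k\le1/2$. By the Cauchy–Schwarz inequality, $\Phi$ is $2$-inverse-strongly monotone. Hence $M(s)=\Phi+L(s)$ is $1$-inverse-strongly monotone, and by (2.1) its only zero is $0$.

Put $M_i=M(\mathbf 1_i)$. Since $M(s)$ is affine and continuous in $s$, we have $M(s)=\sum s_iM_i$. Fix $s\in\Sigma_{\mathcal I}$ and drop it from the notation. The mapping $U=I-M$ is nonexpansive and positively homogeneous.

Let $\phi_j=\varepsilon_jD_j^{-1}b_j$ and $\omega_j=\|(h_j+\mathrm iY_j)^{-1}b_j\|^2$. Since $\varepsilon_j\langle b_j,\phi_j\rangle=\langle D_j\phi_j,\phi_j\rangle=h_j^2\|\phi_j\|^2$,
$$\|\phi_j\|=\varepsilon_j\sqrt{\omega_j}/h_j,\qquad L(e_j+\phi_j)=\varepsilon_j^2(1+\omega_j)e_j.\tag{2.3}$$
The vector $(1,0)\in Z$ is a sum of two orthogonal eigenvectors of $X(v)$, each of squared norm $1/2$, with eigenvalues $\pm\|v\|_2$. Therefore
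$$\omega_j=\frac{\varrho_j}2\int_{-\varrho_j}^{\varrho_j}\frac{dt}{h_j^2+(d(s,\sigma_j)-t)^2}.$$
It follows that
$$\omega_j\le1\ \text{ if }s\notin O,\qquad\quad\omega_j\ge\frac{\varrho_j}{4h_j}\ \text{ if }d(s,\sigma_j)<\varrho_j\text{ and }h_j\le\varrho_j.\tag{2.4}$$

*Step 3. If $s\notin O$, some orbit does not converge.* Define a linear map $\Lambda$ on the span of the $e_j$ by $\Lambda e_j=e_j+\phi_j$. Fix $k$ with $j^3<k\le(j+1)^3$, and put
$$\xi_n=\cos\vartheta_j\,q_k+(1-c_k)^n\sin\vartheta_j\,\nu_k\qquad(n\ge0).$$
These points lie on the segment from $\xi_0=q_{k-1}$ to $\cos\vartheta_j\,q_k$. Consider the series for $\Phi\Lambda\xi_n=\Phi\xi_n$. By (2.2), its terms of index less than $k$ vanish. The $k$-th term is $\xi_n-\xi_{n+1}$, and the remaining terms have total norm at most $2e^{-(k+1)^2}$. By (2.3) and (2.4),
$$\|U\Lambda\xi_n-\Lambda\xi_{n+1}\|\le\frac{\varepsilon_j}{h_j}\|\xi_n-\xi_{n+1}\|+2e^{-(k+1)^2}+2\varepsilon_j^2.$$
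Let $m_k=\lceil ke^{k^2}\rceil$, so that $(1-c_k)^{m_k}\le e^{-k}$. Summing over $n<m_k$ and using the nonexpansiveness of $U$, we get
$$\|U^{m_k}\Lambda q_{k-1}-\cos\vartheta_j\,\Lambda q_k\|\le\Delta_k:=\frac{\varepsilon_j}{h_j}+2m_k\big(e^{-(k+1)^2}+\varepsilon_j^2\big)+2e^{-k}.\tag{2.5}$$
Here $\varepsilon_j/h_j=e^{-0.35j^6}$, $m_ke^{-(k+1)^2}\le2ke^{-2k}$ and $m_k\varepsilon_j^2\le(j+1)^3e^{(j+1)^6-1.1j^6}$. Hence $\sum_k\Delta_k<\infty$. Also $\sum_jN_j\vartheta_j^2<\infty$.

Choose $j_0$ such that
$$\sum_{k>j_0^3}\Delta_k\le\tfrac14,\qquad\prod_{j\ge j_0}(\cos\vartheta_j)^{N_j}\ge\tfrac34.$$
By (2.5) and positive homogeneity, for every $j>j_0$ the orbit of $\Lambda e_{j_0}$ passes within $1/4$ of a point $t_j\Lambda e_j$ with $t_j\ge3/4$. The vectors $\Lambda e_j$ are orthogonal and have norm at least $1$. So the orbit contains infinitely many points at mutual distances at least $\frac34\sqrt2-\frac12>0$.

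*Step 4. If $s\in O$, every orbit tends to $0$.* By nonexpansiveness and homogeneity it suffices to consider $y_n=U^ny_0$, where $\|y_0\|\le1$ and $y_0$ has finitely many nonzero blocks. Inverse strong monotonicity gives $\|y_{n+1}\|^2\le\|y_n\|^2-\langle My_n,y_n\rangle$, and so
$$\sum_n\|y_{n+1}-y_n\|^2\le\sum_n\langle My_n,y_n\rangle\le1.\tag{2.6}$$
By (2.1) and (2.6), each block of $y_n$ tends to $0$ in norm.

The point $s$ lies in one of our balls, of radius $\varrho$ say. Let $j$ be an index of that ball, so large that $h_j\le\varrho$ and that the blocks of $y_0$ vanish from the $j$-th on. Write $a_ne_j+\psi_n$ for the $j$-th block of $y_n$, and let $Q$ be the orthogonal projection onto the blocks of index greater than $j$.

We first bound the part of the orbit that passes beyond block $j$. Put
$$\widetilde M=\sum_{k>j^3}c_k\langle\nu_k,\cdot\rangle_+\nu_k+LQ,\qquad g_n=\langle\widetilde My_n,y_n\rangle.$$
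Then $QM=Q\widetilde M$, and the range of $\widetilde M$ lies in $\mathbb Re_j\oplus QH$. As in Step 2, $\|\widetilde My_n\|^2\le g_n$. Since $\sum_{k>j^3}c_k\le e^{-j^6}$,
$$|\langle\widetilde My_n,e_j\rangle|\le\sum_{k>j^3}c_k\langle\nu_k,y_n\rangle_+\le(e^{-j^6}g_n)^{1/2}.$$
Using $\langle Q\widetilde My_n,Qy_n\rangle=g_n-a_n\langle\widetilde My_n,e_j\rangle$, we obtain
$$\|Qy_{n+1}\|^2\le\|Qy_n\|^2-g_n+2|a_n|(e^{-j^6}g_n)^{1/2}\le\|Qy_n\|^2+e^{-j^6}a_n^2.$$
Since $Qy_0=0$ and $(I-Q)y_n\to0$,
$$\lim_n\|y_n\|^2\le e^{-j^6}\sum_na_n^2.\tag{2.7}$$

Next we show that resonance makes the right side small. Put $\zeta_n=\psi_n-a_n\phi_j$. Then $\zeta_0=0$ and
$$\zeta_{n+1}=(I-D_j)\zeta_n-(a_{n+1}-a_n)\phi_j.$$
We have $\|I-D_j\|^2\le(1-h_j^2)^2+h_j^2/16\le1-h_j^2$, so $\|I-D_j\|\le1-h_j^2/2$. Minkowski's inequality, (2.1) and (2.6) give
$$\Big(\sum_n\|\zeta_n\|^2\Big)^{1/2}\le\frac{2\|\phi_j\|}{h_j^2},\qquad\Big(\sum_n\|\psi_n\|^2\Big)^{1/2}\le\frac1{h_j}.$$
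Since $a_n\phi_j=\psi_n-\zeta_n$, it follows from (2.3) and (2.4) that
$$\sum_na_n^2\le\frac2{\varepsilon_j^2\omega_j}+\frac8{h_j^4}\le\frac{8h_j}{\varrho\varepsilon_j^2}+\frac8{h_j^4}=O(e^{0.9j^6}).$$
The same ball has arbitrarily large indices $j$. Letting $j\to\infty$ through them in (2.7) gives $y_n\to0$. □

We next show that the exponent in (C2) is the best possible.

**Theorem 2.3.** *There are data with $C=H$ separable, $F=0$, $A_3=0$, $S_k=I$ and linear $1$-inverse-strongly monotone $A_1,A_2$ that have the following two properties.*

1. *Their convergence set is all of $\Sigma$.*
2. *There are monotone sequences $\eta_n,\lambda_n\in[1/2,3/2]$ with*
$$\sum_n(|\eta_n-1|^q+|\lambda_n-1|^q)<\infty\qquad\text{for every }q>2,$$
*for which* (1.2), *with $\beta_n=1/2$, fails to converge strongly for some $x_1$.*

**Proof.** For $j\ge13$ put
$$m_j=4^{j^2},\qquad g_j=\frac\pi{2m_j},\qquad\kappa_j=2^{-j^2-2j},\qquad\theta_j=2^{-j^2+12j}.$$
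Let $H$ be the complex Hilbert space with orthonormal basis $\{e_j\}_{j\ge13}$, regarded as a real space. For $|\theta|\le1$ define a self-adjoint operator by
$$Y(\theta)e_j=g_{j-1}e_{j-1}+d_j(\theta)e_j+g_je_{j+1},\qquad d_j(\theta)=\sum_{k\ge j}\kappa_k(\theta-\theta_k),$$
omitting the first term when $j=13$. Each of the three coefficients is small: $|d_j(\theta)|\le3\kappa_j$, and the other two are at most $\kappa_j$. Hence $\|Y(\theta)x\|^2\le25\sum\kappa_j^2|x_j|^2$.

Let $De_j=100\kappa_j^2e_j$ and $M(\theta)=D+\mathrm iY(\theta)$. Since $\|D\|\le1/4$,
$$\|M(\theta)x\|^2\le2\|Dx\|^2+2\|Y(\theta)x\|^2\le\langle Dx,x\rangle=\langle M(\theta)x,x\rangle.$$
Take $A_1=M(1)$ and $A_2=M(-1)$.

Each $V_s$ is linear and averaged, so $V_s^n(I-V_s)x\to0$ for all $x$. Since $H=\operatorname{Fix}V_s\oplus\overline{(I-V_s)H}$, its orbits converge strongly. This proves (1).

For (2), fix $j\ge15$, take $\theta=\theta_j$ and let $U_j=I-M(\theta_j)$. We show that $U_j^{m_j}$ carries $e_j$ almost onto a unimodular multiple of $e_{j+1}$, by the usual exchange between two resonant levels. At $\theta=\theta_j$,
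$$d_j=d_{j+1}=:d,\qquad d-d_{j-1}=\kappa_{j-1}(\theta_{j-1}-\theta_j)\ge\tfrac12\kappa_{j-1}\theta_{j-1}.$$
Put $z=g_{j-1}/(d-d_{j-1})=O(4^{-5j})$ and $f_\pm=e_j\pm e_{j+1}+ze_{j-1}$. Direct computation gives
$$(Y(\theta_j)-d\mp g_j)f_\pm=\pm g_{j+1}e_{j+2}+z(g_{j-2}e_{j-2}\mp g_je_{j-1}+g_{j-1}e_j).$$
The norm of this vector is $O(4^{-j}/m_j)$. The same bound holds for $\|Df_\pm\|=O(\kappa_j^2+z\kappa_{j-1}^2)$ and for $(d\pm g_j)^2=O(\kappa_j^2)$. Therefore
$$\|U_jf_\pm-e^{-\mathrm i(d\pm g_j)}f_\pm\|=O(4^{-j}/m_j).$$
The operator $U_j$ is complex linear of norm at most $1$, and $m_jg_j=\pi/2$. Iterating $m_j$ times and using $e_j=\frac12(f_++f_-)-ze_{j-1}$, we obtain
$$U_j^{m_j}e_j=-\mathrm ie^{-\mathrm im_jd}e_{j+1}+O(4^{-j}).\tag{2.8}$$

Let $j_0$ be large. Let $\{\vartheta_n\}$ take the value $\theta_{j_0}$ for $m_{j_0}$ terms, then $\theta_{j_0+1}$ for $m_{j_0+1}$ terms, and so on. Put $\eta_n=1+\vartheta_n$ and $\lambda_n=1-\vartheta_n$. These sequences are monotone, and for $q>2$,
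$$\sum_n\vartheta_n^q=\sum_{j\ge j_0}2^{(2-q)j^2+12qj}<\infty.$$

Consider the orbit of $e_{j_0}$ under the mappings
$$I-M(\vartheta_n)=\tfrac{\eta_n}2(I-A_1)+\tfrac{\lambda_n}2(I-A_2).$$
By (2.8), it passes within $O(4^{-j_0})$ of a unimodular multiple of each $e_j$, $j\ge j_0$. In particular, its squared norm decreases in total by $O(4^{-j_0})$.

The process (1.2) applies instead $\frac12I+\frac12(I-\eta_nA_1)(I-\lambda_nA_2)$. By Lemma 1.3, both mappings are $K$-steps of weight $(\eta_n/2,\lambda_n/2)$ for the family $\{A_1,A_2\}$ and $p=0$, with an absolute constant $K$. By Lemma 1.5(1) and (2), the two orbits of $e_{j_0}$ stay within $O(2^{-j_0})$ of each other. For large $j_0$, the orbit of (1.2) is therefore not a Cauchy sequence. □

**Corollary 2.4.** *Consider* (1.2) *with constant step sizes, under* (C1) *and* (C3). *There are data in a separable Hilbert space for which it converges strongly from every starting point exactly when $\eta/\lambda$ is irrational. There are no data in a separable Hilbert space for which this happens exactly when $\eta/\lambda$ is rational.*

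**Proof.** For the first assertion, apply Theorems 2.1 and 2.2 to the $G_\delta$ set $\{s\in\Sigma:s_1/s_2\notin\mathbb Q\}$. For the second, fix all parameters except $\eta$. By Theorem 2.1, the favourable values of $\eta$ form a $G_\delta$ subset of $(0,2\delta_1)$. By Baire's theorem such a set cannot be both countable and dense. □

**Remark 2.5.** Weights add under composition, so Theorem 2.1 holds with the same $\mathcal G$ if the three steps of (1.1) and $W_n$ are applied in any other order. If $A_1=A_2$, as in [7], then $R_1=R_2$, and the two projection step sizes enter only through $\eta+\lambda$. Thus the first phenomenon in Corollary 2.4 needs the two distinct operators introduced in [15].

As an application, we consider periodic products of averaged mappings.

**Corollary 2.6.** *Let $T_1,\dots,T_m:C\to C$ be averaged mappings with a common fixed point. Let $T$ be a finite product of them in which $T_i$ occurs $a_i\ge1$ times, and let $a=\sum a_i$.*

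1. *All orbits of $T$ converge strongly if and only if all orbits of $\sum_i(a_i/a)T_i$ do. In particular, this property does not depend on the order of the factors.*
2. *For every set $E$ of positive rational numbers there are firmly nonexpansive mappings $T_1,T_2$ of a separable Hilbert space, with a common fixed point, such that all orbits of such a product $T$ converge strongly if and only if $a_1/a_2\in E$.*

**Proof.** Take $M_i=I-T_i$. By Lemma 1.3, $T$ is a step of weight $(a_i)$ and $\sum(a_i/a)T_i$ is a step of weight $(a_i/a)$. Lemma 1.6 with $t_n=a$ gives (1).

For (2), remove from $\Sigma_{\{1,2\}}$ the countably many points at which $s_1/s_2$ is rational and not in $E$. What remains is a $G_\delta$ set. Apply Theorem 2.2 to it, put $T_i=I-M_i$, and use (1). □

## 3 Conclusion

Under (C1)–(C3), strong convergence of the process (1.2) from every starting point is decided by the ratios $\eta:\lambda:r:\Gamma_1:\Gamma_2:\cdots$. The convergence sets of data in separable Hilbert spaces are exactly the $G_\delta$ subsets of $\Sigma$. These results concern all starting points together and do not describe the favourable parameters for one prescribed starting point. Theorem 2.3 shows that the exponent in (C2) is sharp, but we have not characterized all variable step sizes that behave like their limits.
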